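# Marginal-Cost Pricing in Repeated Electricity Pooling Markets through Anonymous Challenges

Claude

*Autonomous unpublished manuscript*

## Abstract

The producers in an electricity pool meet again and again, so a design that is competitive when played once can still support a cartel. We study an infinitely repeated pool with inelastic demand, more than three producers, and no transmission constraints. Costs are strictly convex, with capped marginal costs. They follow an arbitrary stochastic process that all producers observe and the operator does not know. Producers may talk and pay one another, but they cannot burn money or prove what the operator told them in private.

For every known common discount factor we construct a mechanism with compact message spaces, bounded payments, and four features. (F1) Supply equals demand at every message profile. (F2) The competitive outcome is a Nash equilibrium. (F3) In every Nash equilibrium, either all producers shut the market at the first date and are fined, or dispatch is least-cost at every date. (F4) In the latter case the price is at most marginal cost whenever no producer is idle, and equals marginal cost if also none is at capacity.

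The mechanism uses large fines off the competitive path, sealed bets, and an arbitrarily small amount of secrecy about dispatch. For mechanisms whose competitive equilibrium meets stated conditions, we show that neither kind of secrecy, nor the condition on idle producers, can be dropped.

## I. Introduction

### A. Motivation

A pooling market is meant to buy electricity at marginal cost from a few firms whose costs the independent system operator (ISO) cannot observe. Inelastic demand makes this hard, because a higher price loses no sales [2].

Rasouli and Teneketzis [1] gave a price–quantity mechanism whose non-trivial Nash equilibria yield least-cost dispatch at marginal cost. Their market is played once, and they leave markets that evolve over time as an open problem. Repetition brings a new difficulty, namely collusion [3]. When costs change, producers can act as if costs were always high and punish anyone who breaks ranks.

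The theory of repeated implementation suggests that this cannot be prevented. Lee and Sabourian [4] consider i.i.d. preferences and publicly observed play. They show that a rule cannot be implemented among patient agents if all of them strictly prefer another rule with outcomes in its range. Mezzetti and Renou [5] and Āzacis and Vida [6] treat fixed discount factors through a condition called dynamic monotonicity. Marginal-cost pricing generally fails these tests, since every producer prefers the high-cost price.

Secrecy is the classical obstacle to cartels [7]. Pai, Roth and Ullman [8] show that play is close to one-shot equilibrium when deviations are nearly undetectable. Inelastic demand closes this route. If supply must equal a fixed demand, a producer who sells more takes output from a rival, and the rival notices.

Other remedies protect the deviator. Banerjee [9] gives an undercutting seller a block of committed demand, which tightens a cartel's incentive constraints and lowers simulated prices. Csóka, Liu, Rodivilov and Teytelboym [10] obtain efficiency in all equilibria of a dynamic mechanism by guaranteeing each participant a utility. Their target is efficiency among the participants, whereas ours includes the spot price paid by outsiders.

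### B. Contributions of the paper

Under the assumptions of Section II, we construct a mechanism with features (F1)–(F4). It does not depend on the cost process, which need not be stationary, Markov, or independent across producers. The conclusions hold exactly, at each date, and for mixed and correlated equilibria. If the producers cannot communicate or pay one another, two running producers suffice to exclude overpricing.

As in [1], a trivial equilibrium remains. In it every producer loses money. The main theorem uses no integer game, but adding one at the first date removes this equilibrium. To our knowledge, this is the first mechanism to implement marginal-cost spot pricing under these conditions, with arbitrarily patient producers and changing, unverifiable costs.

The construction lets the cartel see that someone has deviated but not who. Several ingredients are borrowed:

- Paying a producer at its neighbor's price follows [1].
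- Long-term contracts as a remedy for inelastic demand are proposed in [2].
- Rewarding a sole informant comes from leniency programs [11], and protecting informants by limiting disclosure from [12].
- That indistinguishable deviations are hard to punish is known from repeated games [13], [14].

What is new is a way to make the deviations of all producers exactly indistinguishable while supply equals demand. It is combined with a sealed bet that keeps the forward price honest without a prior.

### C. Organization

Sections II–IV give the model, the objective, and the centralized problem. Section V presents the mechanism and its properties. Section VI shows which conditions cannot be dropped, and Section VII concludes. Proofs are in Appendices A–C, and an example is in Appendix D.

## II. The Model

The producers are $I=\{1,\dots,N\}$, indexed modulo $N$. The dates are $t=0,1,\dots$

**(A1)** $N>3$. Producer $i$ has capacity $x_i>0$. Put $\bar x=\sum_i x_i$ and $B=\prod_i[0,x_i]$.

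**(A2)** An exogenous process $(\omega_t)$ has an arbitrary law. Its history $\omega^t$ determines the demand $D_t\in(0,\bar x)$ and the costs $C_{i,t}$. Each cost is continuously differentiable and strictly convex, with $C_{i,t}(0)=0$ and $0\le C'_{i,t}\le\bar p$.

**(A3)** The ISO must choose a dispatch in $E_t=\{e\in B:\sum_i e_i=D_t\}$. Producers follow the dispatch and pay any fines.

**(A4)** The producers know the law and observe $\omega_t$ at the start of date $t$. Each also observes its own output, its own payment, and whatever the ISO sends it. The ISO knows only the capacities, $\bar p$, the discount factor, and the realized demands.

**(A5)** The producers may hold *meetings* before bidding and after dispatch. A meeting is any finite protocol of messages, possibly through a mediator, and voluntary side payments. Side payments sum to zero and are bounded by a constant that the ISO need not know. The available moves do not depend on what the ISO has told a producer.

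**(A6)** For a common $\delta\in(0,1)$, producer $i$ maximizes
$$\mathbb E\sum_{t\ge0}\delta^t\big[r_{i,t}+z_{i,t}-C_{i,t}(e_{i,t})\big].$$
Here $r_{i,t}$ is its payment from the ISO and $z_{i,t}$ is its net side payment received. All randomization is independent of $(\omega_t)$.

Assumption (A4) is the complete-information setting of [4]–[6]. Assumption (A5) allows a well-organized cartel, but excludes binding contracts, hard evidence, and money burning. We call the market *tacit* if there are no meetings, apart from a correlating device that takes no inputs.

## III. Objective and Method of Approach

A mechanism exchanges messages with the producers at each date. It then chooses a dispatch in $E_t$ and bounded payments. We seek one mechanism whose Nash equilibria (NE) give the competitive outcome for every process in (A2).

We cannot guarantee each producer a good payoff from deviating, because the cartel can tailor its punishment. Instead we construct $N$ deviations, one for each producer, that provoke the same reaction. We then bound the sum of the $N$ deviation payoffs.

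## IV. The Centralized Problem

Let $e^*_t$ be the unique minimizer of $\sum_i C_{i,t}(e_i)$ over $E_t$, and let $k_t$ be the minimum. The cost of the next unit is
$$\lambda_t=\min\{C'_{i,t}(e^*_{i,t}):e^*_{i,t}<x_i\}.$$
By the Karush–Kuhn–Tucker conditions, $e^*_{i,t}$ maximizes $\lambda_te-C_{i,t}(e)$ on $[0,x_i]$. Denote this maximum by $\pi_{i,t}\ge0$.

The *competitive outcome* is $e_t=e^*_t$ and $r_{i,t}=\lambda_te^*_{i,t}$ at every date. Producer $i$ is *idle* if $e^*_{i,t}=0$ and *running* otherwise. It is *at capacity* if $e^*_{i,t}=x_i$, and *marginal* if $0<e^*_{i,t}<x_i$.

## V. The Mechanism

### A. Specification of the Mechanism

Fix any $\varepsilon>0$, and put
$$M=\frac1{1-\delta},\qquad V=M\bar p\bar x,\qquad Q=(M+3)V,\qquad F=3NQ.$$

**Message space.** The market starts *open*. While it is open, producer $i$ privately submits three things at each date:

- a *bid* $(q_i,p_i,f_i)\in[0,x_i]\times[0,\bar p]\times[0,V]$, consisting of a quantity, a spot price, and a forward quote for all future bills;
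- a *flag* $a_i\in\{0,1\}$;
- a *bet* $b_i\in\{-1,0,1\}$.

Producer $i$ is a *challenger* at date $t$ if $a_{i,t}=1$ or $b_{i,t-1}\ne0$, where $b_{i,-1}=0$. The bids *clear* if $\sum_iq_i=D_t$, all spot prices have one value $p_t$, and all quotes have one value $f_t$.

**Outcome function.**

*Rule 1.* Suppose the bids clear and there is no challenger. Then $e_{i,t}=q_i$ and $r_{i,t}=p_tq_i$, and consumers pay $p_tD_t$. The bids are published and the market stays open.

Otherwise the market is *suspended* for good, and we call this date $\tau$. Bets placed at date $\tau$ are void. Consumers pay nothing from then on.

*Rule 2.* If there is exactly one challenger $i$, it becomes the *leader*. The ISO announces only that a leader exists, and shows the leader the current bids.

At date $\tau$ the leader names a schedule in $E_\tau$, which is published. It also names the actual dispatch $e_\tau\in E_\tau$, which must be within $\varepsilon$ of the schedule in each coordinate and is not published. Using its neighbor's current bid, it is paid
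$$p_{i+1}e_{i,\tau}+\frac{\delta f_{i+1}}N+Mb_{i,\tau-1}\big(p_{i+1}D_\tau+\delta f_{i+1}-f_{\tau-1}\big).\tag{1}$$
The last term is zero if $\tau=0$.

At each later date the leader names a dispatch $e_t\in E_t$, which is published. Each other producer privately reports a price $p_{j,t}\in[0,\bar p]$, and the leader is paid
$$\max_{j\ne i}\ p_{j,t}\,(e_{i,t}-D_t/N).\tag{2}$$
Each non-leader is paid $\bar p$ per unit at all dates $t\ge\tau$ and is fined $2F$ at date $\tau$.

*Rule 3.* If the market is suspended with no challenger or with several, the ISO publishes the set of challengers. From then on it dispatches in proportion to capacity and pays $\bar p$ per unit. At date $\tau$ each challenger is fined $F$, and every other producer is fined $2F$.

Nothing else is disclosed.

### B. Interpretation of the Mechanism

The term $\delta f_{i+1}/N$ in (1), together with (2), is a forward sale of one $N$th of future demand at the cartel's own quote. It insures the leader against a price war.

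The cartel could weaken this insurance by quoting too low. The bet prevents that. It pays a multiple of
$$Z_t=p_tD_t+\delta f_t-f_{t-1},$$
which has mean zero when quotes are honest. The bet stays sealed for one date, so the cartel cannot react before it is settled.

It remains to let the leader profit from a wrong spot price without revealing itself. For $j\in I$ and $|h|\le\varepsilon$, put
$$w=e^*_t+h\mathbf 1_j,\qquad y=w-\frac h{N-1}\mathbf 1,\tag{3}$$
where $\mathbf 1_j$ is the $j$th unit vector and $\mathbf 1=(1,\dots,1)$. Call $(j,h)$ *admissible* if $w,y\in B$.

Since $\sum_i y_i=D_t-h/(N-1)$, the vector $e^{(i)}=(w_i,y_{-i})$ then lies in $E_t$ for every $i$. It is also within $\varepsilon$ of $e^*_t$. A leader $i$ can dispatch $e^{(i)}$ and claim to have produced $y_i$. The cartel then hears the same list $y$, whoever the leader is.

At an open date define the *price gap*
$$G_t=\max_{(j,h)\text{ admissible}}\big[p_th-C_{j,t}(e^*_{j,t}+h)+C_{j,t}(e^*_{j,t})\big]\ge0.\tag{4}$$
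For each $j$ the maximizing $h$ is unique, and we break ties between producers by index. Define also the *excess cost* $\ell_t=\sum_iC_{i,t}(e_{i,t})-k_t\ge0$.

Finally, challengers are fined less than others. So if a suspension is coming anyway, a producer who was not going to challenge gains by doing so.

### C. Properties of the Mechanism

Assumptions (A1)–(A6) hold throughout.

**Lemma 1 (Feasibility and budget).** *The dispatch lies in $E_t$ at every message profile, and the budget balances while the market is open. After a suspension, the present value at $\tau$ of a producer's payments from the ISO, excluding fines, lies in $[-Q,Q]$. The same holds net of its costs. The fines total at least $NF$, and so cover these payments.*

**Theorem 1 (Existence).** *There is an NE in which the market is never suspended and the outcome is competitive. In it every producer earns a nonnegative profit at every date.*

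**Definition.** Play is *trivial* if all producers challenge at date 0.

There is an NE with trivial play, since a producer who withdraws its flag only doubles its fine. Each producer then earns at most $V-F<0$.

**Theorem 2 (Implementation).** *In every NE, almost surely, either play is trivial, or the market is never suspended and the following hold at every date $t$.*

1. *$e_t=e^*_t$.*
2. *$p_t\le\lambda_t$ if no producer is idle.*
3. *$p_t\ge\lambda_t$ if no producer is at capacity.*
4. *In a tacit market, $p_t\le\lambda_t$ if at least two producers are running, and $p_t=\lambda_t$ if at least two are marginal.*

Thus, if all producers are always marginal, the competitive outcome is the only non-trivial equilibrium outcome. Part 2 covers the tight hours, when every producer is needed, that motivate [1] and [2].

**Corollary 1.** *Let each producer also submit an undisclosed positive integer at date 0. If play is trivial, waive the fine of the producer with the highest integer, breaking ties by index. Then Theorems 1 and 2 still hold, and trivial play has probability zero in every NE.*

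This is the integer device of Maskin [15].

**Theorem 3 (Approximate equilibria).** *Suppose no producer can gain more than $\alpha\in(0,1)$ by deviating. Then, for every date $T$,*
$$\delta^T\,\mathbb E\big[\mathbf 1_{\{\tau>T\}}(\ell_T+G_T+Q\delta^{\tau-T})\big]\le(N+MV)\,\alpha^{1-1/N}.$$

Here $\tau=\infty$ and $\delta^\infty=0$ if the market is never suspended.

## VI. Conditions That Cannot Be Dropped

A mechanism has *no private memory* if it is deterministic, publishes a record at each date, and depends on past messages only through these records. Any repetition of a fixed deterministic game form has this property. The next theorem adapts the argument of [4], [5].

**Theorem 4.** *Let demand be constant. Let costs be i.i.d. over time, equal to $C^L_i(e)$ for all $i$ or to $C^H_i(e)=C^L_i(e)+\Delta e$ for all $i$, with probability $1/2$ each and $\Delta>0$. Suppose the common least-cost dispatch $q$ satisfies*
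$$\delta q_i\ge2(1-\delta)(x_i-q_i)\quad\text{for all }i.\tag{5}$$
*Suppose a mechanism with no private memory has a competitive pure NE without meetings. Then, with cheap talk, it has an NE that pays the high-cost price at every date.*

For every $\delta$, condition (5) holds in some market where all producers are marginal. If each runs at 97% of capacity, it holds for all $\delta\ge0.06$.

The next example concerns all mechanisms, including randomized ones with private memory. Four producers have capacity 4, demand is 8, and $\bar p=200$. The state $(u,v)$ is i.i.d. and uniform on $\{\pm1\}^2$. Put $\chi=(1,1,-1,-1)$ and $q_i=2+\chi_iv$. Two processes $\mathcal P$ and $\hat{\mathcal P}$ have marginal costs
$$C_i'(e)=80+u+25(e-q_i),\qquad \hat C_i'(e)=81+u+(e-q_i)/8.$$
Under both, the least-cost dispatch is $q$ and all four producers are marginal.

**Theorem 5.** *Let $\delta\ge6/7$, and suppose that either*

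*(a) the mechanism publishes every dispatch; or*

*(b) there is a fifth, idle producer with $x_5=1$, $C_5'(e)=93+e$ and $\hat C_5'(e)=90+e$.*

*Suppose that under $\hat{\mathcal P}$ the mechanism has a competitive NE without meetings, from which no producer could profitably deviate even if shown all past dispatches. Then under $\mathcal P$ it has an NE, with cheap talk and side payments, whose price is $\lambda_t+1$ at every date.*

The condition on past dispatches is automatic in case (a), and the equilibrium of Theorem 1 satisfies it. So we cannot take $\varepsilon=0$, and we cannot delete the condition in part 2 of Theorem 2.

## VII. Conclusion and Reflections

The impossibility of marginal-cost pricing among patient producers depends on what the operator discloses. Under our assumptions, an operator that knows nothing about the cost process can remove the gains from collusion whenever no producer is idle. It needs sealed bets, an anonymous leader, and an arbitrarily small private adjustment of one dispatch.

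The mechanism is a possibility result. Its fines are of order $N\bar p\bar x/(1-\delta)^2$, and suspension is permanent. Theorem 2 does not exclude prices below marginal cost when some producer is at capacity, and it does not say how equilibrium is reached.

Open problems include limited liability, unknown discount factors, and costs that rivals observe imperfectly. Transmission constraints raise a further difficulty, because congested lines may reveal where the leader is located.

## Appendix A. Proofs of Lemma 1 and Theorem 1

**Proof of Lemma 1.** Feasibility and balance are immediate from the rules. Bills and total costs lie in $[0,\bar p\bar x]$ at each date, and $\bar p\bar x+\delta V=V$. Hence the bracket in (1) lies in $[-V,V]$.

In absolute present value, the leader's spot payments, its forward payment, and its costs are each at most $V$. Its bet is at most $MV$. These bounds sum to $Q$. For any other producer, payments and costs each have present value in $[0,V]$.

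The fines total $2(N-1)F\ge NF$ under Rule 2 and at least $NF$ under Rule 3. Also $NF\ge NQ$. ∎

**Proof of Theorem 1.** Put
$$f^*_t=\mathbb E\Big[\sum_{s>t}\delta^{s-t-1}\lambda_sD_s\,\Big|\,\omega^t\Big]\in[0,V],\qquad Z^*_t=\lambda_tD_t+\delta f^*_t-f^*_{t-1}.$$
Then $\mathbb E[Z^*_t\mid\omega^{t-1}]=0$.

Let every producer bid $(e^*_{i,t},\lambda_t,f^*_t)$, never flag or bet, ignore meetings, and pay no rival. After a suspension, it reports $\lambda_t$. This yields the competitive outcome.

Let producer $i$ deviate. At dates before $\tau$ it earns at most $\pi_{i,t}$, because the other bids fix its quantity and price. If it is not a challenger at $\tau$, its continuation payoff is at most $Q-2F<0$. Otherwise it is the leader; call this event $L$.

Since $\lambda_te-C_{i,t}(e)\le\pi_{i,t}$ for all $e$, formulas (1) and (2) bound its gain from deviating by
$$\frac{\mathbf 1_L\,\delta^\tau}N\Big(\delta f^*_\tau-\sum_{s>\tau}\delta^{s-\tau}\lambda_sD_s\Big)+M\sum_{t\ge1}\delta^t\,\mathbf 1_{\{\tau\ge t\}}\,b_{i,t-1}Z^*_t.$$
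The event $L\cap\{\tau=t\}$ is determined at date $t$, and $\mathbf 1_{\{\tau\ge t\}}b_{i,t-1}$ is determined at date $t-1$. Randomization is independent of the state process, so both terms have mean zero. ∎

## Appendix B. Proofs of Theorems 2 and 3 and Corollary 1

Fix a profile $\sigma$ from which no producer can gain more than $\alpha\ge0$. Draw the state process and all randomization in advance, so that play under $\sigma$ and under deviations is defined on one probability space.

The symbols $\tau,p_t,f_t,Z_t,\ell_t,G_t$ refer to play under $\sigma$. Put
$$K_t=\sum_{s\ge t}\delta^{s-t}k_s\in[0,V],\qquad \mu_t=\mathbb E[Z_t\mathbf 1_{\{\tau>t\}}]\quad(t\ge1),\qquad \mu_0=0.$$
Note that $|\mu_t|\le V$. Terms involving $Z_0$ are omitted below.

**Step 1: The deviations.** Fix $T\ge0$, and let $\beta$ be the sign of $\mu_T$.

Producer $i$'s deviation follows $\sigma_i$ up to and including the bid at date $T$, with two changes. It bets $\beta$ at date $T-1$ if $T\ge1$, and it flags at date $T$. It keeps track of what $\sigma_i$ would have done without these changes.

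Bets are sealed. So nothing changes if $\tau<T$, and otherwise nothing changes before the ISO acts at date $T$. Split $\{\tau\ge T\}$ into three events:

- $A=\{\tau>T\}$;
- $U$, on which $\tau=T$ and all producers challenge under $\sigma$;
- $Y=\{\tau=T\}\setminus U$.

The deviator can tell which event has occurred. It knows whether $\sigma_i$ would have challenged. If it leads, it sees whether the bids clear, and if not, it sees the set of challengers. It continues as follows.

On $U$ it follows $\sigma_i$, and nothing changes.

On $Y$ it makes no more side payments. If it leads, it dispatches $e^*_t$.

On $A$ it is the leader. Let $w,y$ come from the maximizer in (4) at date $T$. They depend only on $\omega^T$ and $p_T$, so they are the same for every $i$. The deviator publishes $e^*_T$, dispatches $e^{(i)}$, and dispatches $e^*_t$ at all later dates. In meetings it does what $\sigma_i$ would do on receiving a non-leader's signals, with output $y_i$ at date $T$ and $e^*_{i,t}$ afterwards.

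**Step 2: All deviations provoke the same reaction on $A$.** Define a *virtual play*. It agrees with play under $\sigma$ through the messages of date $T$. From then on, *every* producer $j$ receives a non-leader's signals:

- the announcement that a leader exists;
- the published vectors $e^*_t$;
- the output $y_j$ at date $T$, and $e^*_{j,t}$ later;
- the corresponding payments and fine.

Every producer follows $\sigma$. This is not a play of the mechanism, since nobody leads. It does, however, define price reports $\tilde p_{j,t}$ and net side payments $\tilde z_{j,t}$, with $\sum_j\tilde z_{j,t}=0$.

Under $i$'s deviation, each $j\ne i$ receives exactly these signals from the ISO, and $i$ acts in meetings as if it did too. By (A5), all those moves are available to $i$. By induction over dates and meeting rounds, every meeting runs as in the virtual play. Hence each $j\ne i$ reports $\tilde p_{j,t}$, and $i$ receives $\tilde z_{i,t}$.

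**Step 3: Summing the deviation payoffs.** Count payoffs from the dispatch of date $T$ onward, in present value at $T$. Let $S$ be the sum over $i$ of $i$'s payoff under its own deviation. Let $W$ be the producers' total payoff under $\sigma$.

*The event $A$.* At date $T$, definitions (3) and (4) give
$$\sum_i\big[p_Tw_i-C_{i,T}(w_i)\big]=p_TD_T-k_T+G_T.$$
At a later date $t$, let $p^\circ$ be the second lowest of the $N$ reports $\tilde p_{j,t}$. For each $i$, the other reports include one that is at least $p^\circ$ and one that is at most $p^\circ$. So payment (2) is at least $p^\circ(e^*_{i,t}-D_t/N)$, and these lower bounds sum to zero.

The costs at that date sum to $k_t$, and side payments cancel by Step 2. Therefore
$$S\ge p_TD_T+\delta f_T+G_T+NM\beta Z_T-K_T.\tag{6}$$

Side payments also cancel under $\sigma$. By Lemma 1,
$$W\le\sum_{T\le t<\tau}\delta^{t-T}(p_tD_t-k_t-\ell_t)+\delta^{\tau-T}N(Q-F).$$
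Telescoping the definition of $Z_t$, and using $f_{\tau-1}\ge0$, gives
$$\sum_{T<t<\tau}\delta^{t-T}p_tD_t\le\delta f_T+\sum_{T<t<\tau}\delta^{t-T}Z_t.$$
Also $\sum_{T\le t<\tau}\delta^{t-T}k_t\ge K_T-\delta^{\tau-T}V$, and $V+N(Q-F)\le-Q$. Combining these with (6), on $A$ we have
$$S-W\ge G_T+\ell_T+Q\delta^{\tau-T}+NM\beta Z_T-\sum_{T<t<\tau}\delta^{t-T}Z_t.\tag{7}$$

*The event $Y$.* A producer who challenges under $\sigma$ pays the same fine under its deviation. At least one producer does not challenge under $\sigma$. It pays $2F$ under $\sigma$ and at most $F$ under its deviation.

Apart from fines, each deviator gets at least $-Q$, and the total under $\sigma$ is at most $NQ$. So $S-W\ge F-2NQ\ge Q$.

*The event $U$.* Here $S=W$.

**Step 4: The quotes are honest.** Adding the $N$ equilibrium conditions gives
$$\delta^T\,\mathbb E[\mathbf 1_{\{\tau\ge T\}}(S-W)]\le N\alpha.$$
Put $m_t=\delta^t|\mu_t|$ and $H_T=N\alpha+\sum_{t>T}m_t$. Step 3 yields
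$$\delta^T\,\mathbb E\big[\mathbf 1_A(G_T+\ell_T+Q\delta^{\tau-T})\big]+\delta^TQ\,\mathbb P(Y)+NMm_T\le H_T.\tag{8}$$
All terms on the left are nonnegative, so $m_T\le(1-\delta)H_T/N$. For $T\ge1$ it follows that
$$H_{T-1}=H_T+m_T\le\Big(1+\frac{1-\delta}N\Big)H_T\le\delta^{-1/N}H_T.$$
Since $H_n\le N\alpha+MV\delta^{n+1}$, we obtain for every $n\ge0$
$$H_0\le\delta^{-n/N}\big(N\alpha+MV\delta^{n+1}\big).\tag{9}$$

If $\alpha\in(0,1)$, choose $n$ with $\delta^{n+1}\le\alpha<\delta^n$. Then $H_T\le H_0\le(N+MV)\alpha^{1-1/N}$, and (8) proves Theorem 3.

If $\alpha=0$, let $n\to\infty$ in (9). Then $H_T=0$ for all $T$. At $T=0$, inequality (8) shows that a suspension at date 0 is almost surely unanimous, and that otherwise $\tau=\infty$. On $\{\tau=\infty\}$ it gives $\ell_T=G_T=0$ almost surely for all $T$. This proves the dichotomy in Theorem 2, and part 1.

**Step 5: Prices.** Suppose no producer is idle and $p_t>\lambda_t$. Let $j$ attain the minimum that defines $\lambda_t$. For small $h>0$ the pair $(j,h)$ is admissible and has positive value in (4). This contradicts $G_t=0$.

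Suppose no producer is at capacity and $p_t<\lambda_t$. Any running producer $j$ has marginal cost $\lambda_t$. For small $h<0$ the pair $(j,h)$ is admissible and has positive value, again a contradiction. This proves parts 2 and 3.

**Step 6: Tacit markets.** Let $G'_t$ be the maximum of the bracket in (4) over $j\ne j'$ and $|h|\le\varepsilon$ such that
$$e'=e^*_t+h(\mathbf 1_j-\mathbf 1_{j'})\in B.$$
Fix a maximizer at date $T$, breaking ties by index. Change the deviations on $A$: at date $T$, leader $j$ dispatches $e'$, and any other leader dispatches $e^*_T$. Use the virtual play with $y=e^*_T$.

Put $J_j=I\setminus\{j,j'\}$, and $J_i=I\setminus\{i\}$ for $i\ne j$. There are no meetings and reports are not disclosed. Hence, under $i$'s deviation, all members of $J_i$ report as in the virtual play.

Because $N>3$, any two of the sets $J_i$ intersect. So at each date the intervals spanned by their reports intersect pairwise, and therefore have a common point $p^\circ$. Payment (2) is again at least $p^\circ(e^*_{i,t}-D_t/N)$. Thus (6)–(9) hold with $G'$ in place of $G$, and $G'_t=0$.

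If $p_t>\lambda_t$ and two producers are running, take $j$ as in Step 5, a running $j'\ne j$, and small $h>0$. If $p_t<\lambda_t$ and two producers are marginal, take them as $j,j'$, with small $h<0$. Either choice gives $G'_t>0$. This proves part 4. ∎

**Proof of Corollary 1.** One deviator cannot cause trivial play from the profile of Theorem 1, so that theorem is unaffected. Steps 1–6 are also unaffected: the deviations keep their integers, and a challenger's fine is still at most $F$.

Suppose trivial play has positive probability. Let producer $i$ add $n$ to its integer and make no side payments after trivial play. Nothing changes on other events. As $n\to\infty$, the conditional probability that its fine is waived tends to one.

Conditional on trivial play, the $N$ deviation payoffs from the first dispatch onward therefore sum to at least $-NQ-o(1)$. The equilibrium payoffs sum to at most $NQ-(N-1)F<-NQ$. So some deviation is profitable. ∎

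## Appendix C. Proofs of Theorems 4 and 5

**Proof of Theorem 4.** Let $\sigma$ be the competitive pure NE. Producer $i$'s competitive profit $\pi_i$ is the same in both states. Every finite state history has positive probability. So after any such history on the path of $\sigma$, no continuation gives $i$ more than $M\pi_i$.

Let the producers play $\sigma$ as if the state were always $H$. After each dispatch, a producer complains publicly if its signals differ from those predicted. After the first complaint they continue with $\sigma$, keeping the fictitious past but using the true states from the next date on.

Consider a pure deviation by $i$. Let $T$ be the date of the first complaint, possibly infinite. The mechanism and the rivals are deterministic, so complaints tell $i$ nothing it could not compute.

Before $T$, the records and the rivals' signals are as predicted. By (A3), so is $i$'s output. Its payment at such a date is no higher than predicted. Otherwise it could send the same message under $\sigma$, after a history of $H$ states, and gain with no later consequence.

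From $T$ on, its play is a possible continuation against $\sigma$ after a history of $H$ states. So it earns at most $M\pi_i$, plus at most $\Delta x_i$ if the true state at $T$ is $L$. Conforming earns $M\pi_i+\delta M\Delta q_i/2$, plus $\Delta q_i$ if that state is $L$. By (5), conforming is at least as good. ∎

**Proof of Theorem 5.** The settlement below follows the cartel schemes studied in [16].

*The strategies.* Under $\mathcal P$, the producers play the competitive NE of $\hat{\mathcal P}$ using a fictitious state $(\hat u,\hat v)$. Initially this equals $(u,v)$.

After each dispatch, define $n_i$ for $i\le4$. In case (a), $n_i=e_i$. In case (b), producers 1–4 simultaneously report their outputs as numbers in $[0,4]$, and $n_i$ is 8 minus the sum of the other three reports.

Producer $i\le4$ owes $n_i-q_i$. In case (b), producer 5 owes minus the sum of these amounts. In both cases the debts sum to zero, and debtors publicly pay creditors pro rata.

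If a debtor $i$ underpays, reports and side payments stop forever. If $i\le4$, the fictitious state becomes $(\hat u,\hat v)=(-\chi_iv,u)$ from the next date on. On the path all debts are zero and the price is $81+u=\lambda_t+1$.

*Reduction.* Let producer $i$ deviate. Each fictitious state is the image of the current true state under a bijection fixed by the past. So the fictitious states are i.i.d. and uniform.

In the game $\hat{\mathcal P}$, a producer shown past dispatches could recover the true states and simulate the meetings. Hence the deviation cannot raise the expected discounted value of ISO payments minus fictitious costs.

It remains to show that it cannot raise the expected discounted sum of $\phi_i(e_i)+z_i$, where $\phi_i$ is fictitious cost minus true cost.

*Producer 5.* Here $\phi_5=-3e_5$. The others report truthfully, so $n_i=e_i+e_5$, and their debts sum to $3e_5$. Thus $\phi_5+z_5\le0$, which is its value on the path.

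*Producers $i\le4$.* Put $\hat q_i=2+\chi_i\hat v$. Up to terms whose means do not depend on the strategy,
$$\phi_i(e)=(1+\hat u-u)e+\tfrac1{16}(e-\hat q_i)^2-\tfrac{25}2(e-q_i)^2.$$

Before any default, $\phi_i(e)\le e$, with equality at $e=q_i$, and $n_i\ge e_i$. If $i$ settles, then $\phi_i+z_i\le q_i$. This is its value on the path, and it has mean 2. If $i$ defaults, then $\phi_i+z_i\le4\le q_i+3$ at that date.

After a default, put $c=1+\hat u-u$ and $d=q_i-\hat q_i$, so that $|c|\le3$ and $|d|\le2$. With $\xi=e-q_i$,
$$\phi_i=cq_i+\frac{d^2}{16}+\Big(c+\frac d8\Big)\xi-\frac{199}{16}\xi^2\le cq_i+\frac14+\frac{169}{796}<cq_i+\frac12.$$
Moreover,
$$\mathbb E[cq_i]=\mathbb E[(1-\chi_iv-u)(2+\chi_iv)]=1.$$
So the mean at each later date is at most $3/2$. A default gains at most 3 and loses at least $\delta/(2(1-\delta))\ge3$. ∎

## Appendix D. Example

Four producers have capacity 100, and demand is 388. Marginal costs are $\theta_t+e/10$, where $\theta_t$ is i.i.d. and equals 20 or 60 with equal probability. Let $\bar p=100$, $\delta=0.99$ and $\varepsilon=0.3$. Each producer should supply 97, at a price of 29.7 or 69.7.

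Consider a cartel that always charges 69.7. By Theorem 4, it is sustainable in any mechanism that has no private memory and has a competitive pure NE.

In our mechanism, suppose the cartel quotes the true value of its future bills, $f^c=69.7\cdot388\,M$. At a low-cost date, take $j=1$ and $h=0.3$. Then
$$w=(97.3,\ 97,\ 97,\ 97),\qquad y=(97.2,\ 96.9,\ 96.9,\ 96.9).$$
The list $y$ sums to 387.9, so the cartel knows that someone has understated its output. Each producer could have produced this list. The forward payment replaces the leader's future cartel revenue, and the four deviation gains sum to $40(0.3)-0.3^2/20>0$.

Suppose instead that the cartel always quotes some $f<f^c$. A leader's forward payment falls by $\delta(f^c-f)/4$, but a bet of $+1$ pays $MZ_t=f^c-f$. In either case some producer gains by challenging.
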